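# Small-Step Projection Methods Converge Strongly for Strongly Area-Monotone Lipschitz Variational Inequalities on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call an operator area-monotone with modulus $\sigma$ if its outward flux across every triangle in the feasible set is at least $2\sigma$ times the area of the triangle. For a smooth operator on $\mathbb R^d$, this means that the two smallest eigenvalues of the symmetrized Jacobian have mean at least $\sigma$. The associated variational inequality need not have a Minty or weak Minty solution. For an $L$-Lipschitz operator with $\sigma>0$ and any bounded closed convex subset of a Hilbert space, we prove that the projection, extragradient, subgradient extragradient and Tseng methods converge strongly to a solution, provided that the step sizes tend to a positive limit below $10^{-4}\sigma/L^2$. No anchoring, compactness, weak continuity or differentiability is needed. For constant steps the best residual is $O(n^{-1/2})$, independently of the dimension. The step size bound is optimal up to its constant. Conversely, a Lipschitz operator is area-monotone with modulus zero exactly when these methods, with small steps, solve all its strongly monotone Lipschitz perturbations on all bounded closed convex subsets of the feasible set.

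## 1. Introduction

This paper shows that the classical projection-type methods solve a class of nonmonotone variational inequalities to which the usual distance estimates do not apply. The convergence theorem uses the following conditions.

*Condition 1.* The set $\mathcal A$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$.

*Condition 2.* The mapping $\mathcal L:\mathcal H\to\mathcal H$ is Lipschitz continuous with constant $L>0$. (A mapping given only on $\mathcal A$ may be extended as $\mathcal L\circ P_{\mathcal A}$, where $P_{\mathcal A}$ is the metric projection.)

*Condition 3.* For some $\sigma\in(0,L]$, every nondegenerate triangle $\triangle\subset\mathcal A$ satisfies
$$
\int_{\partial\triangle}\langle \mathcal L(x),\nu(x)\rangle\,ds\ \ge\ 2\sigma\operatorname{area}(\triangle), \tag{1}
$$
where $\nu$ is the outer unit normal to the sides of $\triangle$ within its own plane.

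If (1) holds with $\sigma\ge0$, we call $\mathcal L$ *area-monotone* on $\mathcal A$ with modulus $\sigma$, and *strongly* area-monotone if $\sigma>0$. Ordinary monotonicity is the corresponding flux inequality for segments.

By the divergence theorem, (1) says that on each triangle the tangential part of $\mathcal L$ has divergence at least $2\sigma$ almost everywhere. Hence a $\sigma$-strongly monotone Lipschitz mapping satisfies (1), and moduli add when mappings are added. If $\mathcal L$ is $C^1$ and $\mathcal A\subset\mathbb R^d$ has interior points, (1) reads $\lambda_1+\lambda_2\ge2\sigma$, where $\lambda_1\le\lambda_2$ are the smallest eigenvalues of the symmetric part of the Jacobian. The eigenvalue $\lambda_1$ may be very negative, and its direction may vary from point to point.

The variational inequality problem is
$$
\text{find } q^*\in\mathcal A \text{ such that } \langle\mathcal L(q^*),y-q^*\rangle\ge0\quad\forall y\in\mathcal A. \tag{VIP}
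$$
We denote its solution set by $\Omega$. The extragradient method of Korpelevich [2] is
$$
p_n=P_{\mathcal A}(u_n-\delta\mathcal L(u_n)),\qquad u_{n+1}=P_{\mathcal A}(u_n-\delta\mathcal L(p_n)).
$$
Censor, Gibali and Reich [3] replaced the second projection by one onto a half-space, and Tseng [4] removed it. Khunpanuk, Panyanak and Pakkaranang [1] combined the method of [3] with a nonmonotonic step size rule (compare [5]) and with Mann or viscosity anchoring. They obtained strong convergence for solvable problems with a pseudomonotone, Lipschitz and weakly sequentially continuous operator.

Their proof, like most others, uses a point $z$ such that
$$
\langle v,y-z\rangle\ge-\rho\|v\|^2\qquad\forall y\in\mathcal A,\ v\in\mathcal L(y)+N_{\mathcal A}(y), \tag{2}
$$
where $N_{\mathcal A}$ is the normal cone. Pseudomonotonicity gives $\rho=0$, the Minty condition [6]. More recent results allow a limited $\rho>0$, the weak Minty condition [7–9]. A lower bound on $\lambda_1$ alone does not prevent divergence [10].

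The test problems in [1] suggest another mechanism. The planar operator in Example 14 there is not monotone, and its pseudomonotonicity is lost when its constant term is suitably changed. Its divergence, however, is positive for every constant term. The operator in Example 12 differs from the identity by a term whose derivative has rank one, and it is not weakly sequentially continuous. Both operators satisfy Condition 3. This leads to the following question.

*Does positive divergence on planes, without (2) and without compactness, force projection-type methods to converge in norm?*

We prove that it does when $\mathcal A$ is bounded and the steps tend to a positive limit below $10^{-4}\sigma/L^2$ (Theorem 6). Solvability of (VIP) is part of the conclusion. For modulus zero and bounded $\mathcal A$, regularization gives approximate solutions at a polynomial, dimension-free cost (Corollary 7). Theorem 8 shows that area-monotonicity is also necessary if small-step convergence is to survive strongly monotone perturbations and restriction of the feasible set.

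The closest earlier work is in differential equations. Smith [11] and Li and Muldowney [12, 13] proved convergence to equilibria for smooth finite-dimensional flows that contract areas; see [14] for the modern theory of $k$-contraction and [15] for Bendixson criteria for difference equations. We take from that literature the idea of pushing forward a surface that spans an orbit. The convergence proofs in [11, 13] use compactness and Pugh's closing lemma, and give no rate. These tools are unavailable for a nonsmooth, inexact iteration in a Hilbert space. We replace them by a quantitative comparison of the spanning area with the sum of squared residuals. To our knowledge, the resulting theorem is new even for constrained problems in $\mathbb R^d$.

Section 2 collects facts on projections and areas. Section 3 states the algorithm and proves the main results. Section 4 gives examples and shows that the order of the step size bound is optimal.

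## 2. Preliminaries

**Lemma 1.** *The projection $P_{\mathcal A}$ is nonexpansive, and the following hold.*

*(i) For $x\in\mathcal A$, we have $x=P_{\mathcal A}z$ if and only if $\langle z-x,y-x\rangle\le0$ for all $y\in\mathcal A$.*

*(ii) If a closed convex set $\mathcal B\subset\mathcal A$ contains $P_{\mathcal A}z$, then $P_{\mathcal B}z=P_{\mathcal A}z$.*

*(iii) If $x=P_{\mathcal A}(u-\delta v)$ and $\delta,\delta'>0$, then $\|P_{\mathcal A}(u-\delta'v)-x\|\le|1-\delta'/\delta|\,\|u-x\|$.*

*Proof.* Only (iii) is not standard. By (i), $x$ is the projection of $x+(\delta'/\delta)(u-\delta v-x)$. This point differs from $u-\delta'v$ by $(\delta'/\delta-1)(u-x)$. □

Let $\mathcal B\subset\mathcal A$ be a *polytope*, that is, the convex hull of finitely many points. All areas below are taken in such finite-dimensional sets.

A *path* is a Lipschitz map $[0,1]\to\mathcal B$. We use finite signed sums of paths and identify two sums if they give the same value to $\int f\,dg$ for all real Lipschitz functions $f,g$. Thus concatenation is addition and reversal is negation. Composition with a Lipschitz self-map of $\mathcal B$ respects this identification.

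A *surface* is a finite family of Lipschitz maps $S:[0,1]^2\to\mathcal B$. Its boundary is the sum of their oriented boundary paths, and its area is the sum of the integrals $\int|\partial_1S\wedge\partial_2S|$. Let $\operatorname{Fill}(\Gamma)$ be the infimum of the areas of surfaces with boundary $\Gamma$. This quantity is subadditive.

We use Rademacher's theorem and Stokes' formula $\int_{\partial Q}\phi\,d\psi=\int_Q d\phi\wedge d\psi$ for Lipschitz functions on a square $Q$ [16]. Part (iii) of the next lemma is a form of Besicovitch's inequality [17].

**Lemma 2.** *(i) If two paths $\alpha,\beta$ have the same endpoints, or are both closed, then*
$$
\operatorname{Fill}(\alpha-\beta)\le\sup_t\|\alpha(t)-\beta(t)\|\cdot\max\{\operatorname{length}\alpha,\operatorname{length}\beta\}.
$$
*In particular, $\operatorname{Fill}(\Gamma)\le(\operatorname{length}\Gamma)^2$ for a closed path $\Gamma$.*

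*(ii) Under Condition 2, every closed path satisfies $\left|\int_\Gamma\langle\mathcal L(x),dx\rangle\right|\le2L\operatorname{Fill}(\Gamma)$.*

*(iii) Let a closed path $\Gamma$ consist of consecutive paths $\alpha,\beta,c$, and let $b$ be the endpoint of $\alpha$. Let $g$ be $1$-Lipschitz, zero on $c$, and locally constant outside a closed set $X$. Suppose that the points of $\alpha$ in $X$ are at distance at least $w>0$ from the points of $\beta$ in $X$. Then every surface with boundary $\Gamma$ has area at least $w|g(b)|$ inside $\{g\neq0\}$.*

*Proof.* (i) Use the surface $(1-s)\alpha(t)+s\beta(t)$, suitably oriented. For the last assertion take $\beta$ constant and equal to a point of $\Gamma$.

(ii) Let $\pi$ be the orthogonal projection onto the direction space of $\mathcal B$, and let $S$ belong to a surface with boundary $\Gamma$. Almost everywhere, $\|d(\pi\mathcal L\circ S)v\|\le L\|dS\,v\|$ for all $v$. At such a point, $d(\pi\mathcal L\circ S)=M\,dS$ for a linear map with $\|M\|\le L$. The integrand in Stokes' formula is $\langle(M-M^*)\partial_1S,\partial_2S\rangle$, whose modulus is at most $2L|\partial_1S\wedge\partial_2S|$.

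(iii) Put $f=\min\{w,\operatorname{dist}(\cdot,\beta\cap X)\}$. Then $f=w$ on $\alpha\cap X$ and $f=0$ on $\beta\cap X$, so
$$\int_\Gamma f\,dg=w\int_\alpha dg=wg(b).$$
As in (ii), $|d(f\circ S)\wedge d(g\circ S)|\le|\partial_1S\wedge\partial_2S|$ almost everywhere. Moreover, $d(g\circ S)=0$ almost everywhere on $\{g\circ S=0\}$. Stokes' formula gives the claim. □

**Lemma 3.** *Assume Conditions 1–3 and $0<\delta\le\sigma/L^2$. Put $T_{\mathcal B}=P_{\mathcal B}\circ(I-\delta\mathcal L)$. Every closed path $\Gamma$ in $\mathcal B$ satisfies*
$$
\operatorname{Fill}(T_{\mathcal B}\Gamma)\le(1-\delta\sigma)\operatorname{Fill}(\Gamma).
$$

*Proof.* We may assume $\dim\mathcal B\ge2$, since otherwise all areas vanish. Choose a smooth probability density $\zeta$ supported in the relative interior of $\mathcal B$. For $0<\tau<1$ and $x\in\mathcal B$, put
$$
\mathcal L_\tau(x)=\int\pi\mathcal L((1-\tau)x+\tau y)\,\zeta(y)\,dy.
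$$
This mapping is smooth and $L$-Lipschitz, and it satisfies (1) on $\mathcal B$ with modulus $(1-\tau)\sigma$. Shrinking triangles to a point shows that its derivative $M$ satisfies
$$\langle Me_1,e_1\rangle+\langle Me_2,e_2\rangle\ge2(1-\tau)\sigma$$
for all orthonormal directions $e_1,e_2$ of $\mathcal B$. Therefore
$$
|(e_1-\delta Me_1)\wedge(e_2-\delta Me_2)|\le\frac12\sum_{k=1}^2\|e_k-\delta Me_k\|^2\le1-2(1-\tau)\delta\sigma+\delta^2L^2 .
$$
A nonexpansive map does not increase area. Hence $T_\tau=P_{\mathcal B}\circ(I-\delta\mathcal L_\tau)$ multiplies areas, and thus $\operatorname{Fill}$, by at most the right-hand side.

As $\tau\to0$, the maps $T_\tau$ converge uniformly to $T_{\mathcal B}$ on $\mathcal B$, with bounded Lipschitz constants. Lemma 2(i) gives $\operatorname{Fill}(T_{\mathcal B}\Gamma-T_\tau\Gamma)\to0$. Since $\delta^2L^2\le\delta\sigma$, the result follows. □

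## 3. Main Results

We treat four methods together.

> **Algorithm 1: Projection-type methods without anchoring.**
>
> *Step 0.* Choose $u_1\in\mathcal A$ and a rule for positive step sizes $\delta_n$.
>
> *Step 1.* Compute $p_n=P_{\mathcal A}(u_n-\delta_n\mathcal L(u_n))$.
>
> *Step 2.* Compute $u_{n+1}$ by one of the following formulas:
>
> (a) $u_{n+1}=p_n$;
>
> (b) $u_{n+1}=P_{\mathcal A}(u_n-\delta_n\mathcal L(p_n))$;
>
> (c) $u_{n+1}=P_{\mathcal Z_n}(u_n-\delta_n\mathcal L(p_n))$, where $\mathcal Z_n=\{z:\langle u_n-\delta_n\mathcal L(u_n)-p_n,z-p_n\rangle\le0\}$;
>
> (d) $u_{n+1}=p_n-\delta_n(\mathcal L(p_n)-\mathcal L(u_n))$.
>
> Increase $n$ by one and return to Step 1.

Since $p_n$ is also the projection of $u_n-\delta_n\mathcal L(u_n)$ onto $\mathcal Z_n$, all four options satisfy
$$
\|u_{n+1}-p_n\|\le\delta_nL\|u_n-p_n\|. \tag{3}
$$

In the next two lemmas we assume Conditions 1–3 and fix
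$$
\varepsilon=10^{-4}\sigma/L,\qquad 0<\delta\le\varepsilon/L,\qquad T=P_{\mathcal A}\circ(I-\delta\mathcal L).
$$
The map $T$ is $(1+\varepsilon)$-Lipschitz, and its fixed point set is $\Omega$. We consider any sequence in $\mathcal H$ with
$$
\|u_{n+1}-Tu_n\|\le\varepsilon\|u_n-Tu_n\|\qquad(n\ge1), \tag{4}
$$
and write
$$
x_n=Tu_n,\qquad D_n=\|u_n-x_n\|,\qquad \Pi(i,j)=D_i+\|x_i-x_j\|.
$$
By (4), $\|x_{n+1}-x_n\|\le(1+\varepsilon)^2D_n$ and $D_{n+1}\le\varepsilon D_n+\|x_{n+1}-x_n\|$. Consequently
$$
\max\{D_{n+1},\ \|x_{n+1}-x_n\|,\ \|x_{n+2}-x_{n+1}\|\}\le2D_n. \tag{5}
$$

The first lemma takes the place of the usual Fejér inequality. We join the iterates by a loop that the iteration nearly preserves. Area contraction then bounds the area of the loop from above, while the circulation of $\mathcal L$ bounds it from below.

**Lemma 4.** *Let $i<j$, $\Pi=\Pi(i,j)$ and $K=1600/(\delta\sigma)$. Then*
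$$
\sum_{n=i}^jD_n^2\le\Pi^2/\varepsilon. \tag{6}
$$
*Moreover, the polytope $\mathcal B=\operatorname{conv}\{x_i,\dots,x_{j+1}\}$ contains paths $\gamma_n$ from $x_n$ to $x_{n+1}$, for $i\le n<j$, with lengths $\ell_n\le10\max_{i\le k\le j}D_k$, such that*
$$
\sum_{n=i}^{j-1}(\ell_n+D_n)^2\le K\Pi^2,\qquad \operatorname{Fill}(\Gamma)\le K\Pi^2. \tag{7}
$$
*Here $\Gamma=\gamma_i+\dots+\gamma_{j-1}+c$, and $c$ is the segment from $x_j$ to $x_i$.*

*Proof.* Put $E=\sum_{n=i}^jD_n^2$ and $W=\Pi^2+\varepsilon E$.

*Construction of the paths.* By Lemma 1(ii), $T_{\mathcal B}u_n=x_n$ for $i\le n\le j+1$. For $i\le n\le j$, let $\omega_n$ be the segment from $x_{n+1}=T_{\mathcal B}u_{n+1}$ to $T_{\mathcal B}x_n$. By (4), its length is at most $2\varepsilon D_n$.

Let $\gamma_i$ be the segment from $x_i$ to $x_{i+1}$. Given $\gamma_n$ with $n<j$, form the concatenation
$$
\hat\gamma_n=\omega_n+T_{\mathcal B}\gamma_n-\omega_{n+1}.
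$$
It runs from $x_{n+1}$ to $x_{n+2}$, and by (5) its length satisfies $\hat\ell_n\le(1+\varepsilon)\ell_n+6\varepsilon D_n$. To keep the lengths from growing, we straighten it slightly:
$$
\gamma_{n+1}(t)=(1-2\varepsilon)\hat\gamma_n(t)+2\varepsilon\big((1-t)x_{n+1}+tx_{n+2}\big).
$$
Then
$$
\ell_i\le2D_i,\qquad \ell_{n+1}\le(1-\varepsilon)\ell_n+10\varepsilon D_n,
$$
which gives the stated bound on $\ell_n$. By convexity, $\ell_{n+1}^2\le(1-\varepsilon)\ell_n^2+100\varepsilon D_n^2$. Summation yields
$$
\ell_j^2+\varepsilon\sum_{n=i}^{j-1}\ell_n^2\le100W. \tag{8}
$$

*Upper bound for the area.* The intermediate segments $\omega_n$ cancel, so
$$
\Gamma-T_{\mathcal B}\Gamma=\sum_{n=i}^{j-1}(\gamma_{n+1}-\hat\gamma_n)+\big(\gamma_i+\omega_i-T_{\mathcal B}c-\omega_j-\gamma_j+c\big).
$$
We have $\|\gamma_{n+1}(t)-\hat\gamma_n(t)\|\le2\varepsilon\hat\ell_n$ and $\ell_{n+1}\le\hat\ell_n$. By Lemma 2(i) and (8), the filling area of the sum is at most
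$$
2\varepsilon\sum_{n=i}^{j-1}\hat\ell_n^2\le2\varepsilon\sum_{n=i}^{j-1}(3\ell_n^2+D_n^2)\le602W.
$$
The last bracket is a closed path of length at most $3\Pi+2\varepsilon D_j+\ell_j\le14\sqrt W$. Its filling area is therefore at most $196W$. Lemma 3 and subadditivity give $\operatorname{Fill}(\Gamma)\le(1-\delta\sigma)\operatorname{Fill}(\Gamma)+800W$, that is,
$$
\delta\sigma\operatorname{Fill}(\Gamma)\le800W. \tag{9}
$$

*Lower bound for the area.* By Lemma 1(i) and (4),
$$
\begin{aligned}
\delta\langle\mathcal L(u_{n+1}),x_{n+1}-x_n\rangle
&\le\langle u_{n+1}-x_{n+1},x_{n+1}-x_n\rangle\\
&\le\tfrac12\|u_{n+1}-x_n\|^2-\tfrac12D_{n+1}^2
\le\tfrac12\varepsilon^2D_n^2-\tfrac12D_{n+1}^2 .
\end{aligned}
$$
Every point of $\gamma_n$ is within $\ell_n+\varepsilon D_n$ of $u_{n+1}$. Replacing $\mathcal L(x)$ by $\mathcal L(u_{n+1})$ thus changes $\delta\int_{\gamma_n}\langle\mathcal L(x),dx\rangle$ by at most $\varepsilon\ell_n(\ell_n+\varepsilon D_n)$. Hence
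$$
\delta\int_{\gamma_n}\langle\mathcal L(x),dx\rangle\le-\tfrac12D_{n+1}^2+2\varepsilon\ell_n^2+\varepsilon D_n^2 .
$$
Likewise $\delta\langle\mathcal L(u_i),x_i-x_j\rangle\le\langle u_i-x_i,x_i-x_j\rangle\le\Pi^2$, and $c$ lies within $\Pi$ of $u_i$. So $\delta\int_c\langle\mathcal L(x),dx\rangle\le2\Pi^2$. Adding these estimates and using (8) and Lemma 2(ii), we obtain
$$
-2\delta L\operatorname{Fill}(\Gamma)\le\delta\int_\Gamma\langle\mathcal L(x),dx\rangle\le-\tfrac12E+203W. \tag{10}
$$

*Conclusion.* By (9) and (10),
$$E\le(3200L/\sigma+406)W\le4000(L/\sigma)W.$$
Thus $\varepsilon E\le0.4W$, which implies $\varepsilon E\le\Pi^2$ and $W\le2\Pi^2$. This proves (6), and (9) gives the second part of (7). Finally, (6) and (8) show that $\sum(\ell_n+D_n)^2\le402\,\Pi^2/\varepsilon\le K\Pi^2$, because $\delta\sigma\le\varepsilon$. □

Square-summable residuals do not imply convergence, since the iterates could still move slowly back and forth along a loop of very small area. The next lemma excludes this by applying (7) on smaller and smaller scales.

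**Lemma 5.** *Put $h=16K+2$. Whenever $i\le m\le j$,*
$$
\|x_m-x_i\|\le2h\,\Pi(i,j). \tag{11}
$$

*Proof.* We use induction on $j-i$. The case $j=i$ is trivial. Let $i<j$, put $\Pi=\Pi(i,j)$, and take the paths of Lemma 4. If $\Pi=0$, all their lengths vanish and (11) holds. We may therefore assume $\Pi>0$ and $\|x_m-x_i\|>h\Pi$. In particular, $i<m<j$.

Put $r(x)=\|x-x_i\|$, and call $\gamma_n$ *large* if $\ell_n+D_n>\Pi/8$. By (7), the large paths have total length at most $8K\Pi$. The values of $r$ on them form finitely many intervals of total length at most $8K\Pi$. Hence $[\Pi,h\Pi]$ contains a finite union $I$ of closed intervals that avoids these values and has measure $|I|>8K\Pi$.

The function $g(x)=|I\cap[0,r(x)]|$ is $1$-Lipschitz. It vanishes on $c$, is locally constant outside $X=r^{-1}(I)$, and has $g(x_m)=|I|$. Let
$$\alpha=\gamma_i+\dots+\gamma_{m-1},\qquad \beta=\gamma_m+\dots+\gamma_{j-1}.$$
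If their parts in $X$ were at distance at least $\Pi/8$, Lemma 2(iii) would give $\operatorname{Fill}(\Gamma)\ge|I|\Pi/8>K\Pi^2$, contrary to (7).

Consequently there are indices $i\le i'<m\le j'<j$ and points $y\in\gamma_{i'}\cap X$, $y'\in\gamma_{j'}\cap X$ with $\|y-y'\|<\Pi/8$. Neither of these two paths is large. Thus
$$
\Pi(i',j')\le D_{i'}+\ell_{i'}+\|y-y'\|+\ell_{j'}\le\tfrac38\Pi,\qquad \|x_{i'}-x_i\|\le(h+\tfrac18)\Pi .
$$
The induction hypothesis gives $\|x_m-x_{i'}\|\le\frac34h\Pi$, and (11) follows. □

**Theorem 6.** *Assume Conditions 1–3. Let $\{u_n\}$ be generated by Algorithm 1 with*
$$\delta_n\to\delta,\qquad 0<\delta<10^{-4}\sigma/L^2.$$

*(i) Either $\|u_n\|\to\infty$, or $\{u_n\}$ converges strongly to some $q^*\in\Omega$.*

*(ii) If $\mathcal A$ is bounded, the second alternative holds. In particular, $\Omega\ne\emptyset$.*

*(iii) If $\delta_n\equiv\delta$ and the second alternative holds, then*
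$$
\sum_{n=1}^\infty\|u_n-p_n\|^2\le16\cdot10^4\,\frac L\sigma\,\|u_1-q^*\|^2 . \tag{12}
$$

*Proof.* Put $\tau_n=|1-\delta_n/\delta|$. By (3) and Lemma 1(iii),
$$
\|u_{n+1}-Tu_n\|\le\big(\delta_nL(1+\tau_n)+\tau_n\big)\|u_n-Tu_n\|.
$$
The factor tends to $\delta L<\varepsilon$. After discarding finitely many terms, we may assume (4). For constant steps nothing has to be discarded.

If $\|x_n\|\to\infty$, then $\|u_n\|\to\infty$, because $T$ is Lipschitz. This case cannot occur for bounded $\mathcal A$. Otherwise $\Pi(1,j)$ is bounded along a subsequence. Then (6) gives $D_n\to0$, and (11) shows that $\{x_n\}$ has finite diameter $\Delta$. We distinguish two cases.

*Case 1: $\{x_n\}$ has no strongly convergent subsequence.* We show that this is impossible. There is $\rho>0$ such that infinitely many $x_m$ have mutual distances at least $6\rho$. Put $\eta=\rho/(16h)$, and choose $i$ with $D_n\le\eta/11$ for all $n\ge i$.

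Take any number $N$ of these separated points with indices above $i$, and take $j$ above all their indices. The paths of Lemma 4 satisfy
$$
\ell_n+D_n\le\eta,\qquad \operatorname{Fill}(\Gamma)\le K(\Delta+\eta)^2 .
$$
The $N$ open balls of radius $2\rho$ about the chosen points are at least $2\rho$ apart. So at most $1+\Delta/(2\rho)$ of them meet the segment $c$.

Let $x_m$ be the centre of a ball that misses $c$. Put
$$
g(x)=\min\{\rho,\max\{0,2\rho-\|x-x_m\|\}\},\qquad X=\{x:\rho\le\|x-x_m\|\le2\rho\}.
$$
If $y\in\gamma_{i'}\cap X$ and $y'\in\gamma_{j'}\cap X$ with $i'<m\le j'$, then (11) gives
$$
\rho-\eta\le\|x_m-x_{i'}\|\le2h\,\Pi(i',j')\le2h(\|y-y'\|+2\eta).
$$
Hence $\|y-y'\|\ge\rho/(4h)$. By Lemma 2(iii), every surface with boundary $\Gamma$ has area at least $\rho^2/(4h)$ in this ball. The balls are disjoint, so
$$
\Big(N-1-\frac{\Delta}{2\rho}\Big)\frac{\rho^2}{4h}\le K(\Delta+\eta)^2 .
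$$
This is false for large $N$.

*Case 2: $x_{n_k}\to q^*$ strongly for some subsequence.* Then $\Pi(n_k,n_{k+1})\to0$. By (11), the whole sequence $\{x_n\}$ converges to $q^*$. Since $D_n\to0$, we also have $u_n\to q^*$ and $Tq^*=q^*$. This proves (i) and (ii).

For constant steps, $x_n=p_n$ and
$$
\lim_{j\to\infty}\Pi(1,j)\le\|u_1-q^*\|+2\|Tu_1-Tq^*\|\le4\|u_1-q^*\|.
$$
Thus (12) follows from (6). □

Regularization extends the quantitative part of the theorem to modulus zero. This class contains every monotone Lipschitz mapping.

**Corollary 7.** *Assume Conditions 1 and 2. Let $\mathcal L$ be area-monotone with modulus zero, and let $\mathcal A$ have finite diameter $\Delta>0$. For $0<\eta\le L\Delta$, a point $p\in\mathcal A$ with*
$$
\operatorname{dist}\big(0,\mathcal L(p)+N_{\mathcal A}(p)\big)\le\eta
$$
*can be computed with $O((L\Delta/\eta)^5)$ evaluations and projections. The implied constant is absolute.*

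*Proof.* Put $\sigma=\eta/(2\Delta)$. The mapping $\mathcal L+\sigma(\cdot-u_1)$ is $2L$-Lipschitz and has modulus $\sigma$. Apply Algorithm 1 to it with the constant step $\delta=10^{-5}\sigma/L^2$. By Lemma 1(i),
$$
\operatorname{dist}\big(0,\mathcal L(p_n)+N_{\mathcal A}(p_n)\big)\le2\|u_n-p_n\|/\delta+\eta/2 .
$$
By (12), the inequality $\|u_n-p_n\|\le\delta\eta/4$ holds for some $n=O(L\Delta^2/(\sigma\delta^2\eta^2))$, which is the stated bound. □

We now prove the converse.

**Theorem 8.** *Assume Conditions 1 and 2, and fix one of the options (a)–(d). The following are equivalent.*

*(i) The mapping $\mathcal L$ is area-monotone on $\mathcal A$ with modulus zero.*

*(ii) Let $\mathcal G:\mathcal H\to\mathcal H$ be any strongly monotone Lipschitz mapping and $\mathcal A'\subset\mathcal A$ any nonempty bounded closed convex set. For all sufficiently small constant steps, Algorithm 1 for $\mathcal L+\mathcal G$ on $\mathcal A'$ converges strongly to a solution from every starting point in $\mathcal A'$.*

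*If (i) fails, there are an affine strongly monotone $\mathcal G$ and a planar disc $\mathcal A'\subset\mathcal A$ for which the problem has exactly one solution and, for every sufficiently small constant step, no run started at another point of $\mathcal A'$ converges to it.*

*Proof.* Since moduli add, Theorem 6 shows that (i) implies (ii).

Suppose that (i) fails on some triangle. By the divergence theorem, there is a point in its relative interior at which the tangential part of $\mathcal L$ has a derivative $B$ along the plane with $\operatorname{tr}B<0$. Translate this point to $0$. Let $Y$ be the plane, $\pi$ the orthogonal projection onto $Y$, and $J$ a rotation of $Y$ through a right angle. Put
$$
\mathcal G(u)=\beta u+kJ\pi u-\mathcal L(0),\qquad 0<2\beta<-\operatorname{tr}B .
$$
This mapping is $\beta$-strongly monotone. Choose $k$ so large that $M=B+\beta I+kJ$ has nonreal eigenvalues. Their real part is negative. The mapping $\mathcal F=\mathcal L+\mathcal G$ satisfies
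$$\mathcal F(0)=0,\qquad \pi\mathcal F(y)=My+o(\|y\|)\quad(y\in Y).$$

Let $\mathcal A'\subset Y$ be a small disc centred at $0$. At a nonzero solution $y$, the vector $\pi\mathcal F(y)$ would be a multiple of $y$. Since $M$ has no real eigenvector, $0$ is the only solution when the disc is small enough.

Let $\theta=\delta\operatorname{Lip}(\mathcal F)\le1/8$ and $u_1\in\mathcal A'\setminus\{0\}$. We claim that
$$
u_n\ne0,\qquad \operatorname{dist}(u_n,\mathcal A')\le\theta\|u_n\|\qquad(n\ge1). \tag{13}
$$
If this holds at $n$, then $\|u_n-p_n\|\le2\theta\|u_n\|$. By (3),
$$\|u_{n+1}\|\ge\tfrac12\|u_n\|,\qquad \operatorname{dist}(u_{n+1},\mathcal A')\le2\theta^2\|u_n\|\le\theta\|u_{n+1}\|.$$
This proves (13).

Suppose that $u_n\to0$, and put $y_n=\pi u_n$. For large $n$ we have $p_n=y_n-\delta\pi\mathcal F(u_n)$. By (3) and (13), $y_n\neq0$ and
$$
y_{n+1}=y_n-\delta My_n+\delta\,o(\|y_n\|)+O(\delta^2\|y_n\|).
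$$
Lyapunov's equation gives a positive definite $Q$ with $2\langle Qy,My\rangle=-\|y\|^2$ on $Y$. For small $\delta$ and all large $n$, it follows that
$$\langle Qy_{n+1},y_{n+1}\rangle>\langle Qy_n,y_n\rangle>0.$$
This contradicts $y_n\to0$. □

*Remark 9.*

(i) The nonmonotonic rule of [1] has parameters $\mu\in(0,1)$ and $\varphi_n\ge0$ with $\sum\varphi_n<\infty$. It guarantees $\min\{\delta_1,\mu/L\}\le\delta_{n+1}\le\delta_n+\varphi_n$, so its steps have a positive limit. Theorem 6 therefore covers option (c) with this rule whenever $\delta_1+\sum\varphi_n<10^{-4}\sigma/L^2$.

(ii) Under Conditions 1–3 with bounded $\mathcal A$, small residuals can be reached without knowing $L$ or $\sigma$. In stage $k$, use the step $2^{-k}$ until the sum of $\|u_n-p_n\|^2$ within the stage exceeds $k$. Then start stage $k+1$ from $p_n$. By (12), some stage never ends, so the residuals are square summable. We do not claim norm convergence for this variant.

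## 4. Illustrations

*Example 10.* On the disc $(u_1-2)^2+(u_2-2)^2\le1$, let
$$
\mathcal L(u)=\big(0.5u_1u_2-2u_2+c_1,\ -4u_1-0.1u_2^2+c_2\big).
$$
Example 14 of [1] is the case $c_1=c_2=-10^7$. The divergence is $0.3u_2\ge0.3$, so Condition 3 holds with $\sigma=0.15$ for all $c_1,c_2$. For $(c_1,c_2)=(2,8.4)$, the mapping vanishes at the centre, where $\langle\mathcal L'v,v\rangle=-4.4$ for $v=(1,1)$. It is then neither pseudomonotone nor quasimonotone, but Theorem 6 still applies.

More generally, consider a two-player game with scalar strategies and $C^2$ costs on a compact convex set. If each cost is strongly convex in that player's own variable, uniformly on the set, then the game operator satisfies Condition 3, however strong the interaction is.

*Example 11.* Let $\mathcal M$ be $m$-strongly monotone and Lipschitz. Let $\psi:\mathcal H\to\mathbb R$ and $b:\mathbb R\to\mathcal H$ be Lipschitz, and put
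$$\mathcal L=\mathcal M+b\circ\psi,\qquad \kappa=\operatorname{Lip}(b)\operatorname{Lip}(\psi).$$
On any plane, the tangential part of $b\circ\psi$ has, almost everywhere, a derivative of rank at most one and norm at most $\kappa$. Its divergence is therefore at least $-\kappa$. Thus Condition 3 holds with $\sigma=m-\kappa/2$ whenever $\kappa<2m$. Monotonicity is guaranteed only for $\kappa\le m$.

Example 12 of [1], with its kernel multiplied by $\lambda$, has this form on $L^2[0,1]$ with
$$
m=1,\qquad \psi(u)=\int_0^1se^s\cos u(s)\,ds,\qquad \kappa\le|\lambda|\frac{\sqrt{e^2-1}}{2e}.
$$
For $\lambda\ne0$ this operator is not weakly sequentially continuous. Indeed, the Rademacher functions $r_n$ converge weakly to $0$, whereas $\psi(r_n)=\psi(0)\cos1$.

*Example 12.* Let $\mathcal A$ be the unit ball and $e$ a unit vector. Let $\mathcal M$ be any monotone Lipschitz mapping with $\mathcal M(\pm e)=0$, and put
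$$
\mathcal L(u)=2u-3\langle u,e\rangle e+\mathcal M(u).
$$
By Example 11, Condition 3 holds with $\sigma=1/2$. For $0<t\le1$ we have $\mp te\in\mathcal L(\pm e)+N_{\mathcal A}(\pm e)$. Inserting these vectors into (2) and letting $t\to0$ gives both $\langle e,z\rangle\ge1$ and $\langle e,z\rangle\le-1$. Hence (2) fails for every $z$ and every $\rho$, although Theorem 6 applies.

*Example 13 (the step size bound has the optimal order).* Let $\mathcal A$ be the unit disc in $\mathbb R^2$, and let $J$ be the counterclockwise rotation through a right angle.

For option (a), take $\mathcal L=J+\sigma I$. The origin is the only solution. Near it, each step multiplies $\|u_n\|^2$ by $(1-\delta\sigma)^2+\delta^2$, which exceeds $1$ if $\delta>2\sigma$.

For options (b)–(d), use polar coordinates $(r,\phi)$ and put
$$
w(\phi)=2+\cos8\phi,\qquad \Phi=r^2w(\phi),\qquad \mathcal L=J\nabla\Phi+\sigma I .
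$$
This mapping has modulus $\sigma$, and its Lipschitz constant is bounded uniformly for $0\le\sigma\le1$. Its angular component is $2rw>0$, so the origin is again the only solution. For small $\delta$, the proof of (13) shows that a run with $u_1\ne0$ never reaches the origin.

Near the origin, all three options give $u^+=u-\delta\mathcal L(u-\delta\mathcal L(u))$. With $v=J\nabla\Phi(u)$ and $\sigma=O(\delta)$, Taylor's formula and homogeneity yield
$$
\Phi(u^+)=(1-2\delta\sigma)\Phi(u)-\tfrac12\delta^2\langle\nabla^2\Phi(u)v,v\rangle+O(\delta^3r^2).
$$
In the polar frame, $v=r(-w',2w)$, and $\nabla^2\Phi$ has rows $(2w,w')$ and $(w',2w+w'')$. With $a=w'^2-2ww''-4w^2$, we obtain
$$
\log\Phi(u^+)-\log\Phi(u)=\delta^2a(\phi)-2\delta\sigma+O(\delta^3),\qquad \phi^+-\phi=-2\delta w(\phi)+O(\delta^2).
$$
Now
$$
\int_0^{2\pi}\frac aw\,d\phi=\int_0^{2\pi}\Big(\frac{w'^2}{w}-4w\Big)d\phi\ge\frac{64\pi}3-16\pi>0 .
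$$
So there are a constant $a_0>0$ and a smooth periodic function $\chi$ with $2w\chi'=a-a_0$. In each step, $\log\Phi+\delta\chi(\phi)$ changes by
$$a_0\delta^2-2\delta\sigma+O(\delta^3).$$
This is positive if $\delta$ is small and $0\le\sigma\le a_0\delta/4$, and then the iterates cannot converge to the origin.

Thus, for each of the four methods, the bound $10^{-4}\sigma/L^2$ can be improved by at most a constant factor as $\sigma/L\to0$. The same examples show that Theorem 6 is false for $\sigma=0$ with any small constant step.

## 5. Conclusion

For Lipschitz operators on bounded closed convex subsets of a Hilbert space, uniformly positive divergence on planes is enough for four classical methods to converge strongly, provided that their steps tend to a positive limit below $10^{-4}\sigma/L^2$. The proof needs no Minty-type solution and gives a dimension-free residual bound for constant steps. With modulus zero, the same condition characterizes small-step convergence under all strongly monotone Lipschitz perturbations and all restrictions to bounded closed convex subsets.

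These results do not cover every pseudomonotone operator, and the numerical constants have not been optimized. Two questions remain open: whether exact solutions always exist on bounded sets in infinite dimensions when $\sigma=0$, and whether a simple step size rule gives norm convergence without bounds on $L$ and $\sigma$.
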